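# Frequency marching without error accumulation: multi-reference alignment over SO(3) and all compact semisimple groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-reference alignment, a signal is estimated from noisy copies moved by random group elements. When these elements are not uniformly distributed, frequency marching can invert the second moment, but over SO(2) its errors build up with the resolution $L$. We prove that this build-up all but disappears over every compact connected semisimple group, including SO(3). For every unknown aperiodic distribution and every well-conditioned signal, a polynomial-time algorithm reaches resolution $L$ from $O(\sigma^4\log L+L^2)$ observations, where $\sigma^2$ is the noise variance per coefficient. At high noise, its error is minimax optimal up to one logarithm, and up to a constant when the group has no factor of rank one. Over SO(2), every algorithm can require $\Omega(\sigma^4L)$ observations.

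## I. Introduction

Multi-reference alignment (MRA) asks for the orbit of a signal $x\in V$ under a compact group $G$, given the observations

$$y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\dots,n. \tag{I.1}$$

The $g_i$ are drawn independently from an unknown distribution $\rho$, and the $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$ are independent noise vectors. For $G=\mathsf{SO}(3)$, this is an idealized model of subtomogram averaging. It is also the model of cryo-electron microscopy (cryo-EM) with the projection removed.

For a fixed signal and $\sigma\to\infty$, the sample complexity is governed by the number of moments that identify the orbit [4], [5]. Abbe et al. [2] showed that two moments suffice over a cyclic group when $\rho$ is aperiodic, so that $n\gg\sigma^4$ observations are enough. Drozatz, Bendory and Sharon [1] gave frequency marching and spectral algorithms over $\mathsf{SO}(2)$, and called for provable algorithms in more complex models. Bendory et al. [3] then extended frequency marching to generic signals and distributions over $\mathsf{SO}(3)$.

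These results establish the exponent $\sigma^4$. They do not say how many observations are needed as the resolution $L$ grows. Marching computes each frequency from earlier ones, so an analysis that loses a constant factor per step gives a bound exponential in $L$. Error accumulation is also the explanation given in [1] for the weaker performance of marching at high noise. For uniform $\rho$, sharp rates are known over $\mathsf{SO}(2)$ [6], and Liu and Moitra [7] obtained quasi-polynomial guarantees over $\mathsf{SO}(3)$ from the third moment. To our knowledge, no bound polynomial in $L$ was known for the second moment over $\mathsf{SO}(3)$.

**Contribution.** We show that the cost of resolution is at most logarithmic at high noise. Theorem II.1 gives a polynomial-time algorithm with relative squared error

$$O\big((\sigma^4\log L+L^2)/n\big).$$

It holds for every compact connected semisimple group and every aperiodic distribution. Theorem III.1 gives a lower bound of order $\sigma^4/n$, which already applies to estimating the Gram matrices of the signal. Thus the whole signal is almost as easy to estimate as its power spectrum. Proposition III.2 shows that this is false over $\mathsf{SO}(2)$.

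The mechanism is an exact identity. An error made at frequency $\mu$ reaches frequency $\lambda$ with its variance multiplied by

$$\frac{d_\lambda}{d_\mu\,d_{\lambda-\mu}}, \tag{I.2}$$

where $d_\lambda$ is the dimension of the corresponding irreducible representation. Over $\mathsf{SO}(2)$ all these factors equal one. Over $\mathsf{SO}(3)$ their sum along the march is $O(\log L)$.

The map behind (I.2) is, up to normalization, the cloning channel of quantum information theory [8], [9]. Our use of unbiased products along directed paths is analogous to the method of Abbe et al. [10] for synchronization on grids. The divergence estimate in the lower bounds follows the method of [4], [11].

## II. MRA over a compact semisimple group

Let $G$ be a nontrivial compact connected semisimple Lie group, with normalized Haar measure. We use its standard representation theory [12].

A *frequency* is a dominant weight $\lambda$, with irreducible representation $(\pi_\lambda,V_\lambda)$ of dimension $d_\lambda$. Its *height* is

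$$|\lambda|=\tfrac12\sum_{\alpha>0}\langle\lambda,\alpha^\vee\rangle\in\tfrac12\mathbb Z .$$

The height is additive and invariant under duality. For $\mathsf{SO}(3)$, it is the degree $\ell$ of a spherical harmonic. The frequencies form a finitely generated monoid, and we fix a finite set $\Omega$ of nonzero generators. For $\mathsf{SO}(3)$, take $\Omega=\{1\}$.

Let $E_\lambda\subset L^2(G)$ be the span of the entries of $\pi_\lambda$, with orthogonal projection $\Pi_\lambda$. Put $H_L=\bigoplus_{|\lambda|\le L}E_\lambda$, with projection $P_L$ and dimension $N_L\asymp L^{\dim G}$. Then $H_aH_b\subset H_{a+b}$. The group acts on functions by left translation, and we write $R_hf(g)=f(gh)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

**The signal.** To reach resolution $L$, the algorithm reads frequencies up to $L_+=L+kb$, where $k$ and $b$ are constants. Higher frequencies, if present, are discarded. Let $V$ be a real orthogonal representation whose complexification consists of between $d_\lambda$ and $m\,d_\lambda$ copies of $V_\lambda$ for each $|\lambda|\le L_+$. Define the equivariant map

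$$A=A_x:V_{\mathbb C}\to H_{L_+},\qquad (Av)(g)=\langle g\cdot x,v\rangle .$$

Then $\|A\|_F=\|x\|$ and $A_{h\cdot x}=R_hA$. Moreover, $x=A^*\delta$, where $\delta\in H_{L_+}$ represents evaluation at the identity. We call $x$ *$\kappa$-conditioned* if

$$\kappa^{-2}I\preceq AA^*\preceq\kappa^2I .$$

This is a quantitative form of the non-vanishing condition in [1].

For a 3-D volume, let $X_\ell$ be the matrix of degree-$\ell$ coefficients, with $2\ell+1$ rows and one column per radial function. The condition says that the $2\ell+1$ singular values of $X_\ell/\sqrt{2\ell+1}$ lie in $[1/\kappa,\kappa]$. Standard Gaussian coefficients with $2(2\ell+1)$ radial functions satisfy it with high probability for a large constant $\kappa$, uniformly in $L$. A spectrum with a known decay profile can be rescaled to this form; $\sigma$ is then the largest rescaled noise level.

**The distribution.** We call $\rho$ *aperiodic* if there is no $h\ne e$ such that $gh$ has the same law as $g\sim\rho$. We assume nothing else: $\rho$ need not have a density, and its Fourier coefficients may be singular or zero. An in-plane uniform distribution on $\mathsf{SO}(3)$ is aperiodic exactly when its law of viewing directions has no rotational symmetry.

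We measure the error by

$$\operatorname{err}(x_{\rm est},x)=\min_{g\in G}\frac{\|x_{\rm est}-g\cdot P_Lx\|^2}{\|P_Lx\|^2},$$

where $P_Lx$ is the part of $x$ of height at most $L$. Let $\gamma(L)=1$ if the Lie algebra of $G$ has no $\mathfrak{su}(2)$ summand, and $\gamma(L)=\log L$ otherwise. The constants $c,C>0$ may depend on $G,\rho,m,\kappa$ and the algorithm's parameters, but never on $L,\sigma,n,x$.

**Theorem II.1.** *Let $\rho$ be aperiodic. There are parameters $b,k,\Theta$, depending only on $G$ and $\rho$, with the following property. For all $L\ge2$, $\sigma\ge1$ and $n\ge C\sigma^4\log L$, and every $\kappa$-conditioned signal $x$, Algorithm 1 satisfies*

$$\mathbb E\operatorname{err}(x_{\rm est},x)\le C\,\frac{\sigma^4\gamma(L)+L^2}{n}.$$

*The algorithm uses no information about $\rho$ other than these parameters. It performs a number of arithmetic operations polynomial in $n$ and $L$.*

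The proof is in Appendix D. If the signal is bandlimited at $L_+$, the frequencies above $L$ carry a fraction $O(1/L)$ of its energy.

### A. The second moment

For a matrix $M$ on $V$ and a function $\psi$ on $G$, set

$$M[\psi]=\int\psi(g)\,g^{-1}Mg\,dg .$$

Fix a real orthonormal basis $\psi_0=1,\psi_1,\dots$ of $H_b$, and put

$$r=\sum_j\Big(\int\psi_j\,d\rho\Big)\psi_j,\qquad w_j(h)=\langle\psi_j,R_hr\rangle .$$

For a word $\mathbf j=(j_1,\dots,j_p)$ with $p\le k$, let

$$w_{\mathbf j}=w_{j_1}\cdots w_{j_p},\qquad \tau_{\mathbf j}(r)=\int w_{\mathbf j}(h)\,dh .$$

Finally, let $T_f$ be multiplication by $f$, compressed to $H_{L_+}$. It is the analog of the Toeplitz matrix in [1]. The next two lemmas are proved in Appendices A and B.

**Lemma II.2.** *We have*

$$M_j:=\mathbb E\,(yy^T-\sigma^2I)[\psi_j]=A^*T_{w_j}A .$$

*In particular, $S:=M_0=A^*A$. If $A$ is invertible, put $K_j=S^{-1}M_j$ and $K_{\mathbf j}=K_{j_1}\cdots K_{j_p}$. Then*

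$$K_{\mathbf j}P_L=A^{-1}T_{w_{\mathbf j}}AP_L,\qquad N_L^{-1}\operatorname{tr}(K_{\mathbf j}P_L)=\tau_{\mathbf j}(r). \tag{II.1}$$

**Lemma II.3.** *If $\rho$ is aperiodic, then $b,k,\Theta$ can be chosen so that the following hold.*

1. *If $\omega\in\Omega$, $f\in E_\omega$ and $\|f\|\le1$, then $\bar f=\sum_{\mathbf j}t_{\mathbf j}w_{\mathbf j}$ for some $t$ with $\|t\|\le\Theta$.*
2. *For real $r'\in H_b$ with $\|\tau(r')-\tau(r)\|\le c$, we have $\min_a\|r'-R_ar\|\le C\|\tau(r')-\tau(r)\|$.*

The traces in (II.1) do not depend on the signal. They determine $r$ up to translation, and they average the noise over $N_L$ coordinates. The extra accuracy matters, because an error in $r$ is repeated at every step of the march.

### B. The marching map

Equivariant operators on $E_\lambda$ are identified with $\operatorname{End}(V_\lambda)$, as recalled in Appendix C. The representation $V_\lambda$ occurs exactly once in $V_\mu\otimes V_{\lambda-\mu}$ whenever $\mu$ and $\lambda-\mu$ are frequencies. Let $J$ be its isometric embedding, and define

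$$\Phi_{\mu\to\lambda}(\eta)=J^*(\eta\otimes I)J,\qquad \eta\in\operatorname{End}(V_\mu).$$

**Proposition II.4.** *These maps have the following properties.*

1. *If $\lambda=\mu+\omega$ and $f$ runs over the $d_\omega^2$ entries of $\pi_\omega$, then*
$$\frac{d_\lambda}{d_\mu}\sum_f\Pi_\lambda T_f\,\eta\,T_{\bar f}\Pi_\lambda=\Phi_{\mu\to\lambda}(\eta).$$
2. *$\Phi(I)=I$, $\Phi(\eta)\Phi(\eta)^*\preceq\Phi(\eta\eta^*)$, and $\Phi_{\mu'\to\lambda}\Phi_{\mu\to\mu'}=\Phi_{\mu\to\lambda}$.*
3. *If $e_{ab}$ are the matrix units of $\operatorname{End}(V_\mu)$, then*
$$\sum_{a,b}\Phi_{\mu\to\lambda}(e_{ab})\,\Phi_{\mu\to\lambda}(e_{ab})^*=\frac{d_\lambda}{d_{\lambda-\mu}}\,I .$$
4. *For every chain $0=\lambda_0,\dots,\lambda_u=\lambda$ with increments in $\Omega$ and $|\lambda|\le L$,*
$$\sum_{s=1}^u\frac{d_\lambda}{d_{\lambda_s}d_{\lambda-\lambda_s}}\le C\gamma(L).$$

The proof is in Appendix C. Part 1 with $\eta=I$ gives the exact recursion

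$$A\Pi_\lambda=\frac{d_\lambda}{d_\mu}\sum_f\Pi_\lambda T_f\,(A\Pi_\mu)\,(A^{-1}T_{\bar f}A)\,\Pi_\lambda . \tag{II.2}$$

The factor $A^{-1}T_{\bar f}A$ is available from the moments, by Lemmas II.2 and II.3.

### C. Frequency marching algorithm

Proposition II.4 damps random errors but not systematic ones. We therefore use nearly unbiased estimates, and we arrange for the steps of the march to see independent noise. Put

$$\nu=\sigma^4/n,\qquad \zeta=\sqrt\nu/L,\qquad \theta=1-1/(4\kappa^4),\qquad q=4kb+1 .$$

Let $D$ be the least positive integer with $\theta^D\le\zeta$.

Split the observations into two initial batches and $q+1$ *pools*, numbered $0,\dots,q$. Each pool consists of $k$ *blocks*. The blocks and the initial batches all have the same size $n_0\asymp n$.

Within a block, use $\lfloor n_0/4\rfloor$ observations to form empirical versions $\hat M_j$ of the $M_j$. For $p=1,\dots,D$, use $\lfloor n_0/(4\min(p^2,D))\rfloor$ further observations to form an empirical version $\hat S_p$ of $S$. These sizes add up to less than $n_0$. Set

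$$\hat Q_p=I-\kappa^{-2}\hat S_p,\qquad \hat F=\kappa^{-2}\big(I+\hat Q_1+\hat Q_1\hat Q_2+\dots+\hat Q_1\cdots\hat Q_D\big),\qquad \hat K_j=\hat F\hat M_j .$$

Within a pool, form $\hat K_{\mathbf j}=\hat K_{j_1}\cdots\hat K_{j_p}$, taking the $i$-th factor from the $i$-th block.

---

**Algorithm 1.** Frequency marching over a semisimple group

**Input:** $y_1,\dots,y_n$, $\sigma$, $\kappa$, $L$, and $b,k,\Theta$. **Output:** $x_{\rm est}$.

1. Estimate $S$ by $\hat S$ from the first batch. Project all other observations onto the eigenvectors of $\hat S$ with eigenvalue above $1/(2\kappa^2)$. Identify their span with $H_{L_+}$ by a real equivariant isometry. If there is none, return $0$.
2. Compute the operators $\hat K_{\mathbf j}$ in each pool.
3. From pool $q$, compute $\hat\tau_{\mathbf j}=N_L^{-1}\operatorname{tr}(\hat K_{\mathbf j}P_L)$. Choose a real $\hat r\in H_b$ with $\|\hat r\|^2\le N_b$ that minimizes $\|\tau(\hat r)-\hat\tau\|$. Let $\hat w_{\mathbf j}$ be the functions defined by $\hat r$.
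4. For each entry $f$ of each $\pi_\omega$, $\omega\in\Omega$, choose $t^f$ minimizing $\|\sum_{\mathbf j}t_{\mathbf j}\hat w_{\mathbf j}-\bar f\|$ subject to $\|t\|\le\Theta$.
5. Let $\xi_0$ be $\Pi_0$ times the average constant coefficient of the second batch.
6. For $0<|\lambda|\le L$, in order of increasing height, write $\lambda=\mu+\omega$ with $\omega\in\Omega$ and $\mu$ a frequency. Using pool number $2|\lambda|\bmod q$, set
$$\xi_\lambda\gets\frac{d_\lambda}{d_\mu}\Big(\sum_f\sum_{\mathbf j}t^f_{\mathbf j}\,\Pi_\lambda T_f\,\xi_\mu\,\hat K_{\mathbf j}\Pi_\lambda\Big)[1].$$
7. Return the real part of $\sum_\lambda\xi_\lambda^*\delta$, mapped back to $V$ and projected onto the ball of radius $\kappa\sqrt{N_L}$.

---

The minimizations in Steps 3 and 4 involve a fixed number of variables. They need only be solved to additive accuracy $\zeta$, so a grid search takes time polynomial in $n$ and $L$. All other steps are linear algebra in dimension polynomial in $L$. The integrals over $G$ are fixed linear maps, tabulated in advance.

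## III. Lower bounds

The following results are proved in Appendix E. They hold even for estimators that know $\rho$.

**Theorem III.1.** *Let $V$ be the space of real functions in $H_{L_+}$, let $\kappa\ge2$, and let $\rho$ have a density in $H_b$. If $L\ge C$ and $\sigma^2\ge N_{L_+}$, then every estimator satisfies*

$$\sup_{x\ \kappa\text{-conditioned}}\mathbb E\operatorname{err}(x_{\rm est},x)\ge c\min(1,\sigma^4/n).$$

The condition $\sigma^2\ge N_{L_+}$ says that the noise variance is at least of the order of the signal energy. In this regime, the term $L^2$ in Theorem II.1 is negligible. For an aperiodic bandlimited density and $n\ge C\sigma^4\log L$, the minimax error is therefore of order exactly $\sigma^4/n$ when the Lie algebra has no $\mathfrak{su}(2)$ summand. For $\mathsf{SO}(3)$, it lies between $c\sigma^4/n$ and $C\sigma^4\log L/n$.

For comparison, consider $\mathsf{SO}(2)$, where the height of a frequency is its absolute value.

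**Proposition III.2.** *Let $G=\mathsf{SO}(2)$, let $V$ be the real functions in $H_{L_+}$ with $L\le L_+\le2L$, and let $\rho$ have a density in $H_b$. Suppose that $L\ge C$, $\sigma^2\ge L^3$ and $n\le c\sigma^4L$. Then every estimator has expected error at least $c$ on some signal with unit Fourier magnitudes.*

## IV. Outlook: from 3-D alignment to cryo-EM

Theorem II.1 shows that, for three-dimensional alignment at high noise, frequency marching is statistically near-optimal at every resolution. We do not know whether the logarithm can be removed for $\mathsf{SO}(3)$.

The theorem needs at least $2\ell+1$ radial functions at degree $\ell$, whereas the generic identifiability result of [3] needs only three. Some growth is unavoidable for a second-moment method that covers every aperiodic $\rho$. With $R$ shells and a fixed bandlimited $\rho$, the first two moments lie in a space of dimension $O(R^2L)$, while the signal has $R(L+1)^2$ parameters.

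Our results do not cover the tomographic projection of cryo-EM, where constructive recovery is known from the third moment under uniform rotations [13]. The projection mixes harmonic degrees, which destroys the independence used in Appendix D. Finding a substitute for that independence is the natural next step.

## Appendix A. Proof of Lemma II.2

Fix $a\in G$ and let $M=(a\cdot x)(a\cdot x)^T$. The substitution $h=g^{-1}a$ gives

$$\langle v,M[\psi_j]v'\rangle=\int\psi_j(ah^{-1})\,\overline{Av(h)}\,Av'(h)\,dh .$$

Since $\int\psi_j(ah^{-1})\,d\rho(a)=w_j(h)$, averaging over $a$ gives $M_j=A^*T_{w_j}A$. Also $w_0=1$, so $S=A^*A$.

If $A$ is invertible, then $K_j=A^{-1}T_{w_j}A$. The map $A$ preserves heights, and each $w_j\in H_b$ raises them by at most $b$. Hence no truncation occurs when at most $k$ factors act on $H_L$. This proves the first identity in (II.1).

If $(\varphi_i)$ is an orthonormal basis of $H_L$, then $\sum_i|\varphi_i|^2$ is translation invariant, so it equals $N_L$. Thus $\operatorname{tr}(T_fP_L)=N_L\int f$, which proves the second identity. ∎

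## Appendix B. Proof of Lemma II.3

As $b$ grows, the stabilizers of $r$ under right translation form a decreasing chain of closed subgroups. Their intersection is trivial, since $\rho$ is aperiodic and is determined by its Fourier coefficients. Such a chain in a compact Lie group is eventually constant. Fix an integer $b$ for which the stabilizer is trivial.

*Part 1.* The real functions $w_j$ separate points, and their span is invariant under left translation. By the Stone–Weierstrass theorem, the complex algebra they generate is dense in $C(G)$. This algebra is a union of finite-dimensional invariant subspaces, so it is preserved by each $\Pi_\lambda$. Its image under $\Pi_\lambda$ is dense in $E_\lambda$, and hence equals $E_\lambda$. As $\Omega$ is finite, suitable $k$ and $\Theta$ exist.

*Part 2.* The functions $\tau_{\mathbf j}$ span the polynomials on $H_b$ of degree at most $k$ that are invariant under right translation. By Hilbert's finiteness theorem, we may enlarge $k\ge2$ so that they generate all invariants. Then $\tau$ separates orbits. It is also proper, since $\|r'\|^2$ is a linear combination of its entries.

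Let $v\ne0$ be normal to the orbit at $r$. The action on this orbit is free, so the formula $R_a(r+u)\mapsto\langle u,v\rangle$, for small normal vectors $u$, defines a smooth invariant function near the orbit. Extend it by an invariant cutoff, approximate it in $C^1$ by a polynomial, and average over $G$. This gives an invariant polynomial whose derivative at $r$ along $v$ is nonzero. Hence $d\tau_r$ is injective on the normal space.

If $\tau(r')$ is close to $\tau(r)$, properness and separation force $r'=R_a(r+u)$ with $u$ small and normal. Then

$$\|\tau(r')-\tau(r)\|=\|\tau(r+u)-\tau(r)\|\ge c\|u\|. \qquad ∎$$

## Appendix C. Proof of Proposition II.4

The map $\bar v\otimes u\mapsto\sqrt{d_\lambda}\,\langle v,\pi_\lambda(\cdot)u\rangle$ is a unitary identification of $\overline{V_\lambda}\otimes V_\lambda$ with $E_\lambda$. The equivariant operators are those of the form $I\otimes\eta$. For an orthonormal basis $(e_i)$ of $V_{\lambda-\mu}$, define

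$$J_i:V_\mu\to V_\lambda,\qquad J_iu=J^*(u\otimes e_i).$$

Then $\Phi_{\mu\to\lambda}(\eta)=\sum_iJ_i\eta J_i^*$ and $\sum_iJ_iJ_i^*=I$.

*Part 1.* Let $f=\langle e_i,\pi_\omega(\cdot)e_j\rangle$. Then

$$f\cdot\langle v,\pi_\mu u\rangle=\langle v\otimes e_i,(\pi_\mu\otimes\pi_\omega)(u\otimes e_j)\rangle .$$

Since $V_\lambda$ occurs once in the tensor product, the component of this function in $E_\lambda$ is $\langle J_iv,\pi_\lambda J_ju\rangle$. Therefore

$$\Pi_\lambda T_f\Pi_\mu=\sqrt{d_\mu/d_\lambda}\;\overline{J_i}\otimes J_j .$$

Summing over $i$ and $j$ proves the claim.

*Part 2.* The first two assertions follow from $J^*J=I$ and $JJ^*\preceq I$. For the third, consider the composite embedding

$$V_\lambda\to V_\mu\otimes V_{\mu'-\mu}\otimes V_{\lambda-\mu'} .$$

It sends a highest weight vector to a product of highest weight vectors. It therefore factors through $V_\mu\otimes V_{\lambda-\mu}$.

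*Part 3.* The partial trace of $JJ^*$ over $V_\mu$ is an equivariant operator on $V_{\lambda-\mu}$ with trace $d_\lambda$. By Schur's lemma,

$$\operatorname{tr}(J_i^*J_j)=\delta_{ij}\,d_\lambda/d_{\lambda-\mu}.$$

Using $\sum_{a,b}e_{ab}Me_{ba}=\operatorname{tr}(M)I$, we obtain

$$\sum_{a,b}\Phi(e_{ab})\Phi(e_{ab})^*=\sum_{i,j}\operatorname{tr}(J_i^*J_j)\,J_iJ_j^*=\frac{d_\lambda}{d_{\lambda-\mu}}\,I .$$

*Part 4.* For a positive root $\alpha$, let $h_\alpha$ be the sum of the coefficients of $\alpha^\vee$ in the simple coroots. Put

$$a_\alpha=\langle\lambda_s,\alpha^\vee\rangle/h_\alpha,\qquad a'_\alpha=\langle\lambda-\lambda_s,\alpha^\vee\rangle/h_\alpha .$$

Weyl's dimension formula gives

$$\frac{d_\lambda}{d_{\lambda_s}d_{\lambda-\lambda_s}}=\prod_{\alpha>0}\frac{1+a_\alpha+a_\alpha'}{(1+a_\alpha)(1+a'_\alpha)} .$$

Each factor is at most $1$, and also at most $2/(1+\min(a_\alpha,a'_\alpha))$.

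Assign each step $s$ to a simple root $\alpha$ with $\langle\lambda_s-\lambda_{s-1},\alpha^\vee\rangle>0$. Among the steps assigned to $\alpha$, the integer $a_\alpha$ increases strictly, while $a_\alpha+a'_\alpha\le2L$ is constant. So $z=\min(a_\alpha,a'_\alpha)$ takes each integer value in $[0,L]$ at most twice. The corresponding term is at most $2/(1+z)$, and these bounds sum to $O(\log L)$.

If there is no $\mathfrak{su}(2)$ summand, every simple coroot has a neighbor in the Dynkin diagram. Their sum is a positive coroot, whose factor is at most $4/(1+z)$. The term is then at most $8/(1+z)^2$, and the sum is bounded. ∎

## Appendix D. Proof of Theorem II.1

By enlarging the constant in the hypothesis on $n$, we may assume that $\nu\log L$ is as small as needed. Since $D\le C\log(L/\nu)$, the same holds for $\nu D$.

### A. Variance estimates

For a random operator $Z$, let $v(Z)$ be the least number such that

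$$\mathbb E|\langle B,Z-\mathbb EZ\rangle|^2\le v(Z)\|B\|_F^2\quad\text{for all }B .$$

Define also the norm $\|Z\|_{\mathbb E}=\|\mathbb E\,ZZ^*\|^{1/2}$.

Suppose that $Z$ is centered and takes values in a subspace with orthonormal basis $(Z_i)$. Diagonalizing its covariance shows that, for every linear map $\Psi$ into operators,

$$\mathbb E\,\Psi(Z)\Psi(Z)^*\preceq v(Z)\sum_i\Psi(Z_i)\Psi(Z_i)^* . \tag{D.1}$$

The sum on the right does not depend on the basis.

Let $\mathcal B_a$ be the space of operators $Z$ for which the entries of $g\mapsto gZg^{-1}$ lie in $H_a$. It is closed under adjoints and under multiplication by equivariant operators. Its elements change heights by at most $a$. It contains $M[\psi]$ for every $M$ and every $\psi\in H_a$.

**Lemma D.1.**

1. *Condition on the group elements of a batch of size $n'$. Then $v(\hat M_j)\le C\sigma^4/n'$ and $\mathbb E\hat M_j=A^*T_{w'_j}A$, where $w'_j$ is defined from the empirical distribution of the batch. In particular, $\mathbb E\hat M_0=S$.*
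2. *If $V_{\mathbb C}=H_{L_+}$ and $Z\in\mathcal B_a$, then $\|Z\|_{\mathbb E}^2\le\|\mathbb EZ\|^2+N_a\,v(Z)$.*
3. *If $X$ and $Y$ are independent, then $v(XY)\le\|X\|_{\mathbb E}^2\,v(Y)+\|\mathbb EY\|^2\,v(X)$.*

*Proof.* (1) The mean is given by Lemma II.2. For the variance, write $\langle B,M[\psi_j]\rangle=\langle B',M\rangle$, where $B'\in\mathcal B_b$ and $\|B'\|_F\le\|B\|_F$. With $z=g_i\cdot x$, one observation contributes a variance of at most

$$C\sigma^2\big(\|B'z\|^2+\|B'^*z\|^2\big)+C\sigma^4\|B'\|_F^2 .$$

The components of $g\mapsto g^{-1}B'g\cdot x$ lie in $H_b$. Hence

$$\sup_g\|B'g\cdot x\|^2\le N_b\int\|B'g\cdot x\|^2dg=N_b\|B'A^*\|_F^2\le N_b\kappa^2\|B'\|_F^2 .$$

The same bound holds for $B'^*$. Since $\sigma\ge1$, the claim follows.

(2) Let $(Z_i)$ be an orthonormal basis of $\mathcal B_a$. By (D.1), it suffices to show that $\sum_iZ_iZ_i^*\preceq N_aI$.

This sum commutes with $G$ and with every equivariant unitary, because it is independent of the basis. It is therefore scalar on each $E_\lambda$. Its trace there is $\dim(\Pi_\lambda\mathcal B_a)$. Counting multiplicities, this dimension is at most

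$$\sum_{|\mu|\le a}d_\mu d_\lambda\sum_{\lambda'}d_{\lambda'}\,[V_\lambda\otimes V_\mu^*:V_{\lambda'}]=\sum_{|\mu|\le a}d_\mu^2d_\lambda^2=N_a\dim E_\lambda .$$

(3) The two terms in

$$XY-\mathbb EX\,\mathbb EY=X(Y-\mathbb EY)+(X-\mathbb EX)\,\mathbb EY$$

are uncorrelated. Tested against $B$, they have variances at most $v(Y)\,\mathbb E\|X^*B\|_F^2$ and $v(X)\|B(\mathbb EY)^*\|_F^2$, respectively. ∎

### B. Reduction to an invertible signal

Averaging over $G$ removes the $g_i$. So $\hat S-S$ has the law of

$$\sigma(A^*A_{\bar z}+A_{\bar z}^*A)+\sigma^2\Big(\frac1{n_0}\sum_iA_{z_i}^*A_{z_i}-I\Big),$$

where the $z_i$ are independent standard Gaussian vectors with average $\bar z$.

At frequency $\lambda$, the operator $\sqrt{d_\lambda}A_{z_i}$ is represented by a Gaussian matrix with $d_\lambda$ rows and at most $md_\lambda$ columns. It has a real, complex or quaternionic structure according to the type of $\lambda$. The standard norm and covariance bounds for Gaussian matrices [14, Ch. 4] show that this block of $\hat S-S$ has norm at most $1/(4\kappa^2)$, except with probability $Ce^{-c/\nu}$. By a union bound,

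$$\mathbb P\big(\|\hat S-S\|>1/(4\kappa^2)\big)\le CN_{L_+}e^{-c/\nu}\le C\nu . \tag{D.2}$$

Work outside this event. Let $V'$ be the invariant subspace selected in Step 1, and let $\Pi'$ be its projection. Then $\dim V'=N_{L_+}$, and $A$ maps $V'_{\mathbb C}$ isomorphically onto $H_{L_+}$ with singular values in $[1/(2\kappa),\kappa]$. So the identification in Step 1 exists. The Davis–Kahan theorem gives

$$\|x-\Pi'x\|=\|A(I-\Pi')\|_F\le C\|\hat S-S\|_F .$$

Equivariant operators on $V$ form a space of dimension at most $m^2N_{L_+}$. By Lemma D.1(1),

$$\mathbb E\|\hat S-S\|_F^2\le C\nu N_L .$$

The projected observations follow model (I.1) for the signal $\Pi'x$. At a cost of $C\nu$ in expected error, we may therefore condition on the first batch and assume from now on that

$$V_{\mathbb C}=H_{L_+},\qquad \|A\|\le\kappa,\qquad \|A^{-1}\|\le2\kappa .$$

In particular, $\|I-\kappa^{-2}S\|\le\theta$.

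### C. The operators and the distribution

Condition on all group elements. Write $\hat F=\kappa^{-2}F_1$, where $F_{D+1}=I$ and $F_p=I+\hat Q_pF_{p+1}$. Then

$$\|\mathbb EF_p\|\le\frac1{1-\theta},\qquad v(\hat Q_p)\le C\nu\min(p^2,D)\le\frac{1-\theta^2}2 .$$

Since $\hat Q_p\in\mathcal B_0$ and $N_0=1$, Lemma D.1 gives

$$v(F_p)\le\frac{1+\theta^2}{2}\,v(F_{p+1})+C\nu p^2 .$$

Hence $v(\hat F)\le C\nu$. The Neumann series also gives $\|\mathbb E\hat F-S^{-1}\|\le C\theta^D\le C\zeta$.

Let $\beta_0=\zeta+\max\|r'-r\|$, where $r'$ runs over the empirical versions of $r$ in the batches used for the $\hat M_j$. The number of these batches is bounded. Each $\hat K_j$ lies in $\mathcal B_b$ and has bounded mean. Repeated use of Lemma D.1 now gives, in every pool,

$$v(\hat K_{\mathbf j})\le C\nu,\qquad \|\mathbb E\hat K_{\mathbf j}-K_{\mathbf j}\|\le C\beta_0 . \tag{D.3}$$

The test matrix $P_L/N_L$ has squared Frobenius norm $1/N_L$. By (II.1) and (D.3), the conditional mean square error of $\hat\tau$ is at most $C(\nu/N_L+\beta_0^2)$.

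Put $\beta=\beta_0+\|\hat\tau-\tau(r)\|$. Unconditionally, $\mathbb E\beta_0^2\le C(\zeta^2+1/n)$. Since $\dim G\ge3$, we have $N_L\ge cL^2$, and so

$$L^2\,\mathbb E\beta^2\le C(\nu+L^2/n). \tag{D.4}$$

Now condition also on pool $q$, and assume that $L\beta\le c_0$ for a small constant $c_0$. Step 3 gives $\|\tau(\hat r)-\tau(r)\|\le C\beta$. By Lemma II.3(2), $\|\hat r-R_ar\|\le C\beta$ for some $a\in G$.

Replace $(x,g_i)$ by $(a\cdot x,\,g_ia^{-1})$. This changes neither the observations nor the error, and it replaces $r$ by $R_ar$. Lemma II.3(1) remains valid, because the unit ball of $E_\omega$ is invariant under right translation. So we may assume that $\|\hat r-r\|\le C\beta$.

The coefficients from Lemma II.3(1) are feasible in Step 4, and their residual is $O(\beta)$. Since $\|t^f\|\le\Theta$ and all norms on $H_{kb}$ are equivalent,

$$\Big\|\sum_{\mathbf j}t^f_{\mathbf j}w_{\mathbf j}-\bar f\Big\|_\infty\le C\beta .$$

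For each marching pool, put $Y_f=A\big(\sum_{\mathbf j}t^f_{\mathbf j}\hat K_{\mathbf j}\big)A^{-1}$. Combining the last bound with (II.1) and (D.3) yields

$$v(Y_f)\le C\nu,\qquad \|(\mathbb EY_f-T_{\bar f})P_L\|\le C\beta . \tag{D.5}$$

### D. The march

Keep the same conditioning. Fix $\lambda$ with $|\lambda|\le L$, and let $0=\lambda_0,\dots,\lambda_u=\lambda$ be its chain of predecessors in Step 6. Then $u\le2L$. Write $\eta_s=\xi_{\lambda_s}A^{-1}$. The goal is to show that $\eta_s$ is close to the identity of $E_{\lambda_s}$.

*Independence.* The operator $Y_f\Pi_{\lambda_s}$ depends only on the noise in its own pool, at heights within $kb$ of $|\lambda_s|$. Noise components at different heights are independent, because they lie in orthogonal real subspaces.

Two steps of the chain that use the same pool have heights differing by at least $q/2>2kb$. They therefore use disjoint noise components. Thus the operators used in step $s$ are independent of $\eta_0$ and of those used in all earlier steps.

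*Decomposition.* Write $Y_f=T_{\bar f}+(Y_f-\mathbb EY_f)+(\mathbb EY_f-T_{\bar f})$ in Step 6. By Proposition II.4(1),

$$\eta_s=\Phi_{\lambda_{s-1}\to\lambda_s}(\eta_{s-1})+Z_s+U_s ,$$

where

$$Z_s=\frac{d_{\lambda_s}}{d_{\lambda_{s-1}}}\Big(\sum_f\Pi_{\lambda_s}T_f\,\eta_{s-1}(Y_f-\mathbb EY_f)\Pi_{\lambda_s}\Big)[1].$$

The term $U_s$ is the same expression with $\mathbb EY_f-T_{\bar f}$ in place of $Y_f-\mathbb EY_f$. The prefactor is at most $\max_{\omega\in\Omega}d_\omega$, and $\|T_f\|\le1$.

By independence, the $Z_s$ are martingale differences. For an equivariant operator $B$ on $E_{\lambda_s}$, (D.5) gives

$$\mathbb E|\langle B,Z_s\rangle|^2\le C\nu\sum_f\mathbb E\|\eta_{s-1}^*T_f^*B\|_F^2\le C\nu\,\|\eta_{s-1}\|_{\mathbb E}^2\|B\|_F^2 .$$

Averaging over $G$ is a contraction for $\|\cdot\|_{\mathbb E}$. Hence

$$v(Z_s)\le C\nu\|\eta_{s-1}\|_{\mathbb E}^2,\qquad \|U_s\|_{\mathbb E}\le C\beta\|\eta_{s-1}\|_{\mathbb E}. \tag{D.6}$$

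*Propagation.* By Proposition II.4(2),

$$\eta_u-I=\Phi_{0\to\lambda}(\eta_0-I)+\sum_{s=1}^u\Phi_{\lambda_s\to\lambda}(Z_s)+\sum_{s=1}^u\Phi_{\lambda_s\to\lambda}(U_s).$$

The same part of the proposition shows that each $\Phi$ is a contraction for $\|\cdot\|_{\mathbb E}$. Let $W=\max_{s<u}\|\eta_s\|_{\mathbb E}$.

The constant coefficient of $x$ has modulus at least $1/(2\kappa)$, so the first term has norm at most $C\sigma/\sqrt n\le C\sqrt\nu$. By (D.6), the last sum has norm at most $CL\beta W$.

In the middle sum, the cross terms have zero expectation. The operators $I\otimes e_{ab}/\sqrt{d_{\lambda_s}}$ form an orthonormal basis of the equivariant operators on $E_{\lambda_s}$. By (D.1), (D.6) and Proposition II.4(3)–(4),

$$\Big\|\sum_s\Phi_{\lambda_s\to\lambda}(Z_s)\Big\|_{\mathbb E}^2\le C\nu W^2\sum_s\frac{d_\lambda}{d_{\lambda_s}d_{\lambda-\lambda_s}}\le C\nu\gamma(L)W^2 .$$

Altogether,

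$$\|\eta_u-I\|_{\mathbb E}\le C(1+W)\big(\sqrt{\nu\gamma(L)}+L\beta\big).$$

The same inequality holds for every initial segment of the chain. Since $\nu\gamma(L)$ and $c_0$ are small, induction along the chain gives $W\le2$. Taking traces, we conclude that

$$\mathbb E\|\xi_\lambda-A\Pi_\lambda\|_F^2\le C\,d_\lambda^2\big(\nu\gamma(L)+L^2\beta^2\big).$$

*Conclusion.* Sum over $\lambda$, and use $\|\xi^*\delta\|=\|\xi\|_F$ for equivariant $\xi$. Taking real parts and projecting onto the ball in Step 7 cannot increase the error. Since $\|P_Lx\|^2\asymp N_L$, the conditional expected error is at most $C(\nu\gamma(L)+L^2\beta^2)$.

Step 7 also bounds the error by a constant on the excluded events. By (D.2), (D.4) and Markov's inequality, these events have total probability at most $C(\nu+L^2/n)$. Taking expectations and using (D.4) once more proves the theorem. ∎

## Appendix E. Proofs of the lower bounds

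Let $r$ be the density of $\rho$, let $N=\dim V$, and let $\mathcal P_x$ be the law of one observation. The following lemma does not use semisimplicity.

**Lemma E.1.** *Suppose that $\|A_x\|,\|A_{x'}\|\le2$, that $x$ and $x'$ have the same first moment $\bar x$, and that $\sigma^2\ge N$. Put*

$$\Delta_p=\mathbb E(g\cdot x-\bar x)^{\otimes p}-\mathbb E(g\cdot x'-\bar x)^{\otimes p}.$$

*Then*

$$\mathrm{KL}(\mathcal P_{x'}\|\mathcal P_x)\le C\sum_{p\ge2}\frac{\|\Delta_p\|^2}{p!\,\sigma^{2p}},\qquad \|\Delta_p\|\le Cp\,(C\sqrt N)^{p-2}\|x-x'\| .$$

*In particular, the divergence is at most $C\|x-x'\|^2/\sigma^4$.*

*Proof.* Let $\phi$ be the density of $\mathcal N(\bar x,\sigma^2I)$, and put $z=g\cdot x-\bar x$. The density of $\mathcal P_x$ is $\phi\ell_x$, where

$$\ell_x(y)=\mathbb E\exp\Big(\frac{\langle y-\bar x,z\rangle}{\sigma^2}-\frac{\|z\|^2}{2\sigma^2}\Big).$$

Jensen's inequality gives $\ell_x\ge\exp(-\|x\|^2/2\sigma^2)\ge c$. Bounding the divergence by the $\chi^2$ divergence and evaluating a Gaussian integral,

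$$\mathrm{KL}(\mathcal P_{x'}\|\mathcal P_x)\le C\int\phi\,(\ell_x-\ell_{x'})^2=C\sum_{p\ge2}\frac{\|\Delta_p\|^2}{p!\,\sigma^{2p}} .$$

Next, telescope $\Delta_p$ into $p$ terms. Each term has one factor $g\cdot(x-x')$ and $p-1$ factors equal to $g\cdot x-\bar x$ or $g\cdot x'-\bar x$. The map

$$\varphi\mapsto\int\varphi(g)(g\cdot x-\bar x)\,dg$$

has norm at most $\|A_x\|+\|\bar x\|\le C$ on $L^2(G)$, because $\bar x=A_x^*r$. The same holds for $x'$, and for Hilbert-space-valued $\varphi$.

Apply this to one of the $p-1$ factors, taking $\varphi$ to be $r$ times the tensor product of all the other factors. Then $\|\varphi\|\le\|r\|\,\|x-x'\|(C\sqrt N)^{p-2}$, which proves the bound on $\Delta_p$. Summing the series gives the last assertion. ∎

*Proof of Theorem III.1.* Let $\mathcal S$ be the space of real symmetric equivariant operators that are supported on $H_L$ and vanish on $H_b$. Its blocks are spaces of real, complex or quaternionic Hermitian matrices. Hence

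$$D_0:=\dim\mathcal S\ge(N_L-N_b)/4\ge cN .$$

Give $\mathcal S$ the standard Gaussian measure for the Frobenius norm. The blocks are independent Wigner matrices, and each has norm at most an absolute constant $C_1$ with probability at least $1/2$. So the set $\{\|\Xi\|\le C_1\}$ has measure at least $2^{-D_0}$.

A Frobenius ball of radius $c_1\sqrt{D_0}$ has measure at most $(c_1\sqrt e)^{D_0}$. For small $c_1$, the set above therefore contains at least $e^{D_0}$ operators at pairwise distance at least $c_1\sqrt{D_0}$.

For each of these operators, define a signal by $A_x=I+t\Xi$, where $t\le1/(2C_1)$. These signals are $2$-conditioned. They share a first moment, since $\Xi r=0$. For two of them, with operators $A,A'$, and any $g\in G$,

$$\|A-A'\|_F\le\|A^2-A'^2\|_F\le3\|A-R_gA'\|_F .$$

The first inequality uses $A,A'\succeq I/2$, and the second uses $A'^2=(R_gA')^*(R_gA')$. Both remain valid after restriction to $H_L$. So the orbits of the $P_Lx$ are at pairwise distance at least $ct\sqrt N$.

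By Lemma E.1, the pairwise divergences of $n$ observations are at most $Cnt^2N/\sigma^4$. Choose $t=c\min(1,\sigma^2/\sqrt n)$, so that they are at most $D_0/4$. By Fano's inequality, every test among these signals errs with probability at least $1/2$ on one of them. The minimax error is thus at least $ct^2$. ∎

*Proof of Proposition III.2.* Let $x$ have all Fourier coefficients equal to $1$. Let $x'$ have coefficients $e^{\mathrm i\varphi(j)}$, where

$$\varphi(j)=\operatorname{sign}(j)\,\frac{(|j|-L/2)_+}{L}.$$

For $L\ge2b$, the two signals have the same first moment. Their second moments differ in $O(L)$ entries, each by at most $b/L$. Thus $\|\Delta_2\|^2\le C/L$. Since $\|x-x'\|^2\le CL$ and $\sigma^2\ge L^3$, Lemma E.1 gives

$$\mathrm{KL}(\mathcal P_{x'}\|\mathcal P_x)\le\frac{C}{L\sigma^4}+\frac{CL^2}{\sigma^6}\le\frac{C}{L\sigma^4}.$$

Suppose that a rotation aligns the frequencies $|j|\le L/2$ to within squared error $cL$, for a small $c$. Its angle is then at most $1/(100L)$. It therefore leaves a squared error of order $L$ on $3L/4\le|j|\le L$. So the two orbits are at relative distance bounded below.

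For $n\le c\sigma^4L$, the divergence between the two samples is at most $1/2$. Le Cam's two-point bound completes the proof. ∎

## References

[1] G. Drozatz, T. Bendory, and N. Sharon, "Provable algorithms for multi-reference alignment over SO(2)," arXiv:2504.19140, 2025.

[2] E. Abbe, T. Bendory, W. Leeb, J. M. Pereira, N. Sharon, and A. Singer, "Multireference alignment is easier with an aperiodic translation distribution," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable orbit recovery over SO(3) from the non-uniform second moment," arXiv:2602.20590, 2026.

[4] E. Abbe, J. M. Pereira, and A. Singer, "Estimation in the group action channel," in *Proc. IEEE ISIT*, 2018.

[5] A. S. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. S. Wein, "Estimation under group actions: recovering orbits from invariants," *Appl. Comput. Harmon. Anal.*, vol. 66, 2023.

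[6] Z. Dou, Z. Fan, and H. Zhou, "Rates of estimation for high-dimensional multi-reference alignment," *Ann. Statist.*, vol. 52, 2024.

[7] A. Liu and A. Moitra, "Algorithms from invariants: smoothed analysis of orbit recovery over SO(3)," arXiv:2106.02680, 2021.

[8] R. F. Werner, "Optimal cloning of pure states," *Phys. Rev. A*, vol. 58, 1998.

[9] E. H. Lieb and J. P. Solovej, "Proof of an entropy conjecture for Bloch coherent spin states and its generalizations," *Acta Math.*, vol. 212, 2014.

[10] E. Abbe, L. Massoulié, A. Montanari, A. Sly, and N. Srivastava, "Group synchronization on grids," *Math. Stat. Learn.*, vol. 1, 2018.

[11] A. S. Bandeira, P. Rigollet, and J. Weed, "Optimal rates of estimation for multi-reference alignment," arXiv:1702.08546, 2017.

[12] T. Bröcker and T. tom Dieck, *Representations of Compact Lie Groups*. Springer, 1985.

[13] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable method of moments for cryo-EM," arXiv:2610.17892, 2026.

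[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
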